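# Undecidability of Horizon-Free Convergence Rates in Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A horizon-free method such as Schedule-Free needs a guarantee for every horizon $T$, whereas the Performance Estimation Problem (PEP) computes the exact worst case one $T$ at a time. Recent nonconvex analyses bridge this gap by reading rates off finite PEP curves. We prove that no general procedure can justify this step.

We study linear first-order methods with fixed memory whose only time dependence is the averaging weight $c_{t+1}=1/(t+1)$. For one such method with one rational hyperparameter, it is undecidable whether the worst-case squared gradient norm is at most $3L(f(x_0)-f^*)/T$ for all $T$ or is $\Omega(T^{-1+\delta})$, where $\delta>0$ is fixed. Having rate $O(1/T)$ is $\Sigma_2$-complete, and convergence is $\Pi_2$-complete even with constant coefficients. Hence neither convergence nor its failure has a complete system of certificates. The results hold for smooth nonconvex, convex and strongly convex objectives with exact gradients, in the dimension-free setting where every PEP is an exact semidefinite program.

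## 1 Introduction

The Schedule-Free (SF) method [1] was designed to run without knowledge of the training horizon $T$. A guarantee for such a method is a statement about all $T$ at once. The sharpest tool for worst-case analysis, PEP [2, 3], instead fixes $T$ and solves a semidefinite program (SDP).

Brown's nonconvex analysis of SF [4] runs into this mismatch. It uses PEP curves with $T\le100$ to support a growth assumption on the iterates, and to conjecture that a proven $O(1/\log T)$ rate is really $O(1/T)$. It cautions that the curves prove nothing for larger $T$, and proposes PEP or better Lyapunov functions as ways to close the gap. Behind this lies a general question. *Given a horizon-free method with simple coefficients, does some finite computation determine its rate?* There is reason to hope so. The method is linear, has finite memory and never branches, and each of its finite-horizon problems is convex.

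We show that the answer is no. A PEP curve can stay below $3/T$ for an uncomputably long time although the true rate is polynomially worse. It can also stay below $3/T$ forever although a given proof system cannot establish any $O(1/T)$ bound. We determine the exact logical complexity of both the rate question and the convergence question.

The methods we exhibit are built for the proof. The theorems concern what can be inferred about horizon-free methods in general, and they do not decide the rate of any particular SF schedule.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $f^*=\inf f$. By rescaling we take the smoothness constant and the bound on the initial gap to be $1$. Fix a rational number $\mu\in[-1,1)$.

**Assumption 1.** The dimension $d$ is arbitrary, and $f:\mathbb R^d\to\mathbb R$ and $x_0$ satisfy:

1. **Smoothness:** $\nabla f$ is $1$-Lipschitz and $f-\frac\mu2\|\cdot\|^2$ is convex.
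2. **Bounded gap:** $f(x_0)-f^*\le1$.

For $\mu=-1$ the convexity condition is automatic, and we obtain the nonconvex class of [4]. The cases $\mu=0$ and $\mu>0$ are the convex and strongly convex classes. Define $h$ and $H$ by

$$f=\tfrac{1+\mu}{4}\|\cdot\|^2+\tfrac{1-\mu}{2}\,h,\qquad H=\nabla h. \tag{1}$$

The smoothness condition says that $\frac12\|\cdot\|^2\pm h$ are both convex, which is equivalent to $H$ being $1$-Lipschitz. For $\mu=-1$ we have $H=\nabla f$.

**Definition.** A *horizon-free method* stores finitely many vectors, each initialized to $x_0$ or $0$. It executes one finite list of instructions as a warm-up, and then a second finite list in every iteration $t=0,1,\dots$. An instruction overwrites a stored vector with either the gradient at a stored vector or a linear combination of stored vectors. Warm-up coefficients are rational. Coefficients in iteration $t$ are rational affine functions of $c_{t+1}=1/(t+1)$.

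A *one-parameter family* is a single such method in which one coefficient is a rational hyperparameter $\lambda$. Its memory and its number of gradient calls per iteration do not depend on $\lambda$.

The worst case of a method is

$$W(T)=\sup_{d,f,x_0}\ \min_y\|\nabla f(y)\|^2,$$

where the supremum is subject to Assumption 1, and $y$ ranges over all points queried in the warm-up and the first $T$ iterations. Our lower bounds therefore apply to every queried point. Our upper bounds also hold for the average of $\|\nabla f(y_t)\|^2$ along one designated sequence $y_t$.

A property is $\Sigma_2$ if it has the form $\exists i\,\forall j\,R(i,j)$ with $R$ decidable, and $\Pi_2$ if it has the form $\forall i\,\exists j\,R(i,j)$. Completeness refers to computable many-one reductions [5]. All proofs are in the appendices.

## 3 Related Work

We first recall SF, then the tools for computer-assisted analysis, and then the known undecidability results. We close by explaining what is different here.

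### 3.1 Overview of Schedule-Free

With exact gradients, SF iterates

$$y_t=(1-\beta_t)z_t+\beta_tx_t,\qquad z_{t+1}=z_t-\eta_t\nabla f(y_t),\qquad x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.$$

For constant rational $\eta$ and $\beta$, this is a horizon-free method in our sense. Ahn, Magakyan and Cutkosky [6] gave nonconvex guarantees with parameters that depend on the target accuracy. Brown [4] treated horizon-free parameters with $\beta=1$. Chae and Kim [7] proved an $O(1/T)$ rate at $y_t$ for $\beta<1$, and used finite-horizon PEP to study $x_t$.

### 3.2 PEP and certificates for all horizons

Drori and Teboulle [2] introduced PEP. Taylor, Hendrickx and Glineur [3] made it exact when the dimension is unrestricted, and nonconvex versions appear in [8, 9]. In particular, $W(T)\le\theta$ is decidable for each $T$ and each rational $\theta$ (Appendix D).

To cover all horizons, one searches for a certificate of a prescribed form, such as an integral quadratic constraint [10] or a quadratic Lyapunov function [11, 12]. Goujaud, Dieuleveut and Taylor [13] complement these with a search for cycles, which certify non-convergence. For several classical methods the two searches together settle almost all parameter values. Our results show that no enlargement of these searches can settle every method.

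### 3.3 Undecidability in dynamical systems

Stability is undecidable for saturated linear systems [14], polynomial vector fields [15, 16] and linear model predictive control [17]. In these results the reduction specifies the nonlinear dynamics.

We borrow Minsky's counter machines [18], the encoding of a counter $m$ by $2^{-m}$ used for hybrid systems [19], and the notion of a barrier certificate [20]. A quadratic penalty on defects in a simulation also appears in Korda's construction [15].

### 3.4 Back to horizon-free methods

In our setting the reduction specifies only linear operations, and an adversary chooses the nonlinearity. Moreover, the adversary may combine two objectives into $f_1(x)+f_2(x')$, on which the method runs two independent copies of itself. This freedom is what makes PEP convex. It also obstructs a direct simulation, since the adversary can always mix two behaviors instead of choosing between them.

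Our method therefore never runs a machine. It forces the *objective* to encode a barrier certificate for the machine, and checks that certificate by revisiting nearly the same points at distant times. From this one construction we obtain:

- undecidability of the rate, with a polynomial gap (Theorem 1);
- $\Sigma_2$-completeness of having rate $O(1/T)$ (Theorem 2);
- $\Pi_2$-completeness of convergence with constant coefficients (Theorem 3).

## 4 Barrier framework

**The machine.** Fix a deterministic two-counter machine with states $1,\dots,Q$, where $Q\ge2$, and a nonempty set of *marked* states. Each state either increments a counter, or tests a counter and decrements it if it is positive. The machine runs forever; halting is represented by an infinite loop. On input $n$ it starts in state $1$ with counters $(n,0)$.

If at step $k$ the state is $\sigma$ and the counters are $(m_1,m_2)$, put

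$$\xi_k=(2^{-m_1},\,2^{-m_2},\,2^{-k},\,\sigma/Q)\in[0,1]^4 .$$

Step $k$ is *marked* if $\sigma$ is. Each branch of each instruction gives a *rule*, which is a pair of affine maps $p,q:[0,1]^3\to[0,1]^4$. For a branch from $\sigma$ to $\sigma'$ acting on the first counter, the rules are as follows. The second counter is treated symmetrically.

| Branch | $p(u)$ | $q(u)$ |
|---|---|---|
| increment | $(u_1,u_2,u_3,\sigma/Q)$ | $(u_1/2,u_2,u_3/2,\sigma'/Q)$ |
| counter is zero | $(1,u_2,u_3,\sigma/Q)$ | $(1,u_2,u_3/2,\sigma'/Q)$ |
| decrement | $(u_1/2,u_2,u_3,\sigma/Q)$ | $(u_1,u_2,u_3/2,\sigma'/Q)$ |

Every pair $(\xi_k,\xi_{k+1})$ equals $(p(u),q(u))$ for some rule and some $u$. The *target* is

$$Z=\{(u_1,u_2,0,\sigma/Q):\ u_1,u_2\in[0,1],\ \sigma\text{ marked}\}.$$

The orbit comes arbitrarily close to $Z$ exactly when infinitely many steps are marked.

**The method.** Fix rationals $a\in[0,\frac12)$ and $\kappa>0$, and put $\Lambda=32Q$. Define

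$$\rho_0=1,\qquad \rho_{t+1}=(1-ac_{t+1})\rho_t,\qquad u_t=\Big(\tfrac{1+\operatorname{Re}\omega_j^t}{2}\Big)_{j=1,2,3},$$

where $\omega_1=\frac{3+4\mathrm i}{5}$, $\omega_2=\frac{5+12\mathrm i}{13}$ and $\omega_3=\frac{15+8\mathrm i}{17}$. The warm-up computes

$$b=\tfrac{4}{3+\mu}\nabla f(x_0),\qquad o=x_0-b,\qquad v_i=\kappa\big(H(x_0+ib)-H(x_0)-\tfrac i2b\big)\quad(1\le i\le7),$$

and sets $z_0=o$ and $r_0=v_7$. For vectors $A,r,w$ and for $\xi\in[0,1]^4$ with coordinates $\xi^{(i)}$, write

$$D_t(A,r)=\frac{H(o+\rho_t(A+r))-H(o+\rho_tA)}{\rho_t},\qquad K_t(\xi,w)=D_t\Big(v_6+\sum_{i=1}^4\xi^{(i)}v_i+w,\ r_t\Big).$$

Iteration $t$ computes the following pairs of vectors, which we call *tests*.

- **Start test:** $\big(K_t(\xi_0,v_5),\ K_t(\xi_0,0)\big)$.
- **Rule tests:** for each rule, $\big(K_t(q(u_t),v_5),\ K_t(q(u_t),w)\big)$, where
$$w=D_t\big(-v_1,\ \Lambda\,[K_t(p(u_t),v_5)-K_t(p(u_t),0)]\big).$$
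- **Target tests:** for each marked $\sigma$, $\big(K_t(\xi,v_5),\ -K_t(\xi,0)\big)$, where $\xi=(u_{t,1},u_{t,2},0,\sigma/Q)$.

Call these pairs $(P_j,P_j')$, $j=1,\dots,J$. The iteration ends with

$$r_{t+1}=\frac1{J+1}\Big(r_t+\sum_{j=1}^JD_t\big(-v_2,\tfrac12(P_j+P_j')\big)\Big), \tag{2}$$

$$z_{t+1}=z_t-\tfrac12\big(\nabla f(z_t+\rho_tr_t)+\nabla f(z_t-\rho_tr_t)\big). \tag{3}$$

The designated sequence is $y_t=z_t+\rho_tr_t$.

This is a horizon-free method. Between iterations it keeps fifteen vectors: $o$, $z_t$, $\rho_tr_t$, the six vectors $\rho_tv_1,\dots,\rho_tv_6$, and the real and imaginary parts of $\rho_t\omega_j^tv_j$ for $j\le3$. In every test, coordinate $j\le3$ of a configuration is affine in $u_{t,j}$ and the fourth coordinate is constant. Hence every query point is a fixed linear combination of stored vectors and earlier gradients.

At the end of an iteration the method applies the three rational rotations, and multiplies all stored vectors except $o$ and $z$ by $1-ac_{t+1}$. For $a=0$ all coefficients are constant. The input enters only through the first coordinate $\lambda=2^{-n}$ of $\xi_0$, so a fixed machine gives a one-parameter family.

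**The mechanism.** Update (3) is gradient descent perturbed by $r_t$. The potential $\|r_t\|^2$ never increases, and it stays constant only if $P_j=P_j'$ in every test. Consider

$$B(\xi)=\|K_t(\xi,v_5)-K_t(\xi,0)\|. \tag{4}$$

If no potential is lost, the tests say that $B(\xi_0)=0$, that $B(p(u))=0$ implies $B(q(u))=0$, and that $B=2\|r_t\|$ on $Z$. So $B$ is a Lipschitz barrier between the orbit and the target. The next two lemmas show that the perturbation can persist exactly when such a barrier exists.

**Lemma 1.** *There is $\delta\in(0,1]$, with $1/\delta$ an integer depending only on the machine, such that the following holds for all $n,a,\kappa$ under Assumption 1.*

1. *The norm $\|r_t\|$ is nonincreasing and at most $30\kappa$.*
2. *If step $k$ is marked, then $\|r_t\|\le330\kappa\,2^{-k}$ for all $t\ge2^{k/\delta}$.*
3. *For all $T$, $\ \sum_{t<T}\|\nabla f(y_t)\|^2\le\frac52+7\sum_{t<T}\rho_t^2\|r_t\|^2$.*

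**Lemma 2.** *There are a computable function $\Theta$, independent of the machine, and a constant $c_0>0$, depending only on the machine, $\mu$ and $\kappa$, with the following property. If steps $k,\dots,k+\Theta(T)$ are unmarked, then*

$$W(T)\ge c_0\,4^{-k}\rho_T^2 .$$

*If all steps from $k$ on are unmarked, then a single instance $(f,x_0)$ on $\mathbb R^{10}$ gives this bound for every $T$.*

### 4.1 No finite horizon suffices

**Theorem 1.** *There are $\delta>0$, a one-parameter family of horizon-free methods, and a computable map $M\mapsto\lambda_M$ from Turing machines to rationals, such that the method with hyperparameter $\lambda_M$ satisfies the following.*

1. *If $M$ does not halt, then $W(T)\le3/T$ for all $T\ge1$.*
2. *If $M$ halts after $N$ steps, then $W(T)\le3/T$ for all $T\le2^N$. However, a single instance on $\mathbb R^{10}$ gives $W(T)\ge c_MT^{-1+\delta}$ for all $T\ge1$, with $c_M>0$.*

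Thus no algorithm can distinguish convergence exponent at least $1$ from exponent at most $1-\delta$.

**Corollary 1.** *The following hold for this family.*

1. *There is no computable function $T_*(\lambda)$ such that $W(T)\le3/T$ for all $T\le T_*(\lambda)$ implies $W(T)=O(1/T)$.*
2. *For every sound proof system with mechanically checkable proofs, there is a $\lambda$ for which $W(T)\le3/T$ holds for all $T$, but the system does not prove $W(T)=O(1/T)$.*

Part 2 covers Lyapunov arguments of any form, including those with time-varying coefficients or unbounded memory.

### 4.2 The exact complexity of the $O(1/T)$ rate

**Theorem 2.** *Deciding whether a horizon-free method satisfies $W(T)=O(1/T)$ is $\Sigma_2$-complete. Hardness holds within a single one-parameter family.*

Theorem 1 leaves room for a patient experimenter who solves ever longer PEPs, revises a guess about the rate, and is right from some point on. By Shoenfield's limit lemma [5], a property that can be learned in this way is both $\Sigma_2$ and $\Pi_2$. A $\Sigma_2$-complete property is not $\Pi_2$. So every computable guessing rule is wrong infinitely often on some member of the family.

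### 4.3 Constant coefficients

**Theorem 3.** *Deciding whether a horizon-free method satisfies $W(T)\to0$ is $\Pi_2$-complete. Hardness holds within a single one-parameter family with constant coefficients. In each negative instance of the reduction, one function on $\mathbb R^{10}$ keeps all queried gradients bounded away from zero.*

Neither a $\Pi_2$-complete set nor its complement is recursively enumerable. Hence every sound search for convergence proofs misses some convergent method, and every sound search for counterexamples misses some non-convergent one. This holds even for strongly convex objectives with any fixed rational condition number greater than $1$.

## 5 Discussion and future work

PEP describes the worst case completely at each horizon, but this description does not make the asymptotic rate computable. Any rigorous extrapolation of a PEP curve must use structure beyond linearity, finite memory and simple coefficients.

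The construction has three limitations, each of which leaves an open problem.

- **Exact curvature bounds.** If $H$ has Lipschitz constant below $1$, then $r_t$ decays geometrically on every input. We do not know whether the problem remains undecidable when some slack in $L$ is allowed.
- **Size of the gap.** The exponent $\delta$ is small. We do not know whether $O(1/T)$ can be effectively distinguished from outright non-convergence.
- **Size of the method.** We use a warm-up, fifteen stored vectors and many gradients per iteration, whereas SF uses two vectors and one gradient. It would be useful to identify the largest natural class containing SF for which rates are decidable.

## Appendix A. Potential Function Descent

Put $V=30\kappa$. Assumption 1 gives $\|\nabla f(x_0)\|\le\sqrt2$, so $\|b\|\le2\sqrt2$ and $\|v_i\|\le\frac32i\kappa\|b\|\le V$. Since $H$ is $1$-Lipschitz,

$$\|D_t(A,r)\|\le\|r\|,\qquad\|D_t(A,r)-D_t(A',r')\|\le2\|A-A'\|+\|r-r'\|. \tag{5}$$

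In this appendix $C$ denotes constants that depend only on the machine.

### A.1 Claim 1

**Claim 1.** *There is an absolute constant $C_0$ with the following property. For each $\eta\in(0,\frac12]$ there is an integer $1\le\tau\le\eta^{-C_0}$ such that, for all $t\ge0$ and $u\in[0,1]^3$, some $s\in[t,t+\tau)$ has $|u_s-u|\le\eta$.*

*Proof.* We have $\omega_1=\frac{2+\mathrm i}{2-\mathrm i}$, $\omega_2=\frac{3+2\mathrm i}{3-2\mathrm i}$ and $\omega_3=\frac{4+\mathrm i}{4-\mathrm i}$. Unique factorization in $\mathbb Z[\mathrm i]$ shows that $\omega^m:=\prod_j\omega_j^{m_j}\ne1$ for every nonzero $m\in\mathbb Z^3$.

We use the standard consequence of Baker's theorem [21, Chapter 3]: for fixed nonzero algebraic numbers $\omega_j$ there is $C_B$ such that $|\omega^m-1|\ge N^{-C_B}$ whenever $\omega^m\neq1$, $|m|\le N$ and $N\ge2$.

Take $N=\lceil16\eta^{-4}\rceil$ and $\tau=\lceil4N^{C_B}(2N+1)^3\rceil$. Then $\tau\le\eta^{-C_0}$ for a suitable $C_0$. The trigonometric polynomial

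$$F(\vartheta)=\prod_{j=1}^3\cos^{2N}(\vartheta_j/2)$$

has frequencies $|m|\le N$. Its coefficients are nonnegative and sum to $1$, and the constant coefficient is the largest.

Write $\omega_j=e^{\mathrm i\alpha_j}$ and $u_j=(1+\cos\psi_j)/2$. Summing geometric series gives

$$\frac1\tau\sum_{s=t}^{t+\tau-1}F(s\alpha-\psi)\ \ge\ \frac1{(2N+1)^3}-\frac{2N^{C_B}}\tau\ \ge\ \frac1{2(2N+1)^3}.$$

If $|u_s-u|>\eta$, then some coordinate of $s\alpha-\psi$ is at distance more than $2\eta$ from $2\pi\mathbb Z$. Since $N\ge256$, this implies

$$F(s\alpha-\psi)\le\cos^{2N}\eta\le e^{-N\eta^2}\le e^{-4\sqrt N}<\frac1{2(2N+1)^3}.$$

This cannot hold for every $s$ in the window. ∎

### A.2 Claim 2

**Claim 2.** *Let $\Delta_t=(J+1)(\|r_t\|^2-\|r_{t+1}\|^2)$. Then $\Delta_t\ge0$, and for every test in iteration $t$,*

$$\|r_{t+1}-r_t\|\le\sqrt{\Delta_t},\qquad\|P_j-P_j'\|\le2\sqrt{\Delta_t},\qquad\|P_j+P_j'\|\ge2\|r_t\|-2\sqrt{\Delta_t}.$$

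*Proof.* Let $r^{(0)}=r_t$, and let $r^{(1)},\dots,r^{(J)}$ be the summands in (2). By (5), $\|P_j\|$ and $\|P'_j\|$ are at most $\|r_t\|$, and

$$\|r^{(j)}\|\le\tfrac12\|P_j+P_j'\|\le\|r_t\|.$$

Since $r_{t+1}$ is the mean of the vectors $r^{(j)}$,

$$\Delta_t=\sum_{j=0}^J\big(\|r_t\|^2-\|r^{(j)}\|^2\big)+\sum_{j=0}^J\|r^{(j)}-r_{t+1}\|^2 .$$

Every term is nonnegative. This gives the first bound, and also $\|r_t\|^2-\frac14\|P_j+P_j'\|^2\le\Delta_t$. The latter gives the third bound directly and the second by the parallelogram law. ∎

### A.3 Claim 3

**Claim 3.** *There is $C_1\ge1$, depending only on the machine, with the following property. Let $\eta,\tau$ be as in Claim 1, let $t\ge0$, and put*

$$E=V\eta+\frac{V\tau}{t+1}+\sqrt{\tau\big(\|r_t\|^2-\|r_{t+\tau}\|^2\big)}.$$

*If step $k$ is marked, then $\|r_t\|\le8V2^{-k}+C_1^{k+1}E$.*

*Proof.* Let $s\in[t,t+\tau)$. Claim 2 and the Cauchy–Schwarz inequality give $\sqrt{\Delta_s}\le CE$ and $\|r_s-r_t\|\le CE$.

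Put $H_s(y)=(H(o+\rho_sy)-H(o))/\rho_s$. This map is $1$-Lipschitz and vanishes at $0$, and $D_s(A,r)=H_s(A+r)-H_s(A)$. The ratio $\chi=\rho_s/\rho_t\in(0,1]$ satisfies $1-\chi\le\tau/(t+1)$. Since $H_s(y)=H_t(\chi y)/\chi$,

$$\|H_s(y)-H_t(y)\|\le(\chi^{-1}-1)\|H_t(\chi y)\|+\|H_t(\chi y)-H_t(y)\|\le\frac{2\tau}{t+1}\|y\|. \tag{6}$$

Fix any $u\in[0,1]^3$, and consider the tests that iteration $t$ would compute if $u_t$ were replaced by $u$. By Claim 1, choose $s$ in the window with $|u_s-u|\le\eta$.

Each test vector is built from at most three nested applications of $D$, with arguments of norm at most $CV$. By (5) and (6), the hypothetical test vectors differ by at most $CE$ from those actually computed in iteration $s$. By Claim 2 they therefore satisfy

$$\|P_j-P'_j\|\le CE,\qquad\|P_j+P_j'\|\ge2\|r_t\|-CE.$$

Let $B$ be as in (4). The start and target tests give

$$B(\xi_0)\le CE,\qquad B\ge2\|r_t\|-CE\ \text{ on }Z.$$

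In a rule test $\|w\|\le\Lambda B(p(u))$, so

$$B(q(u))\le CE+\|K_t(q(u),w)-K_t(q(u),0)\|\le CE+2\Lambda B(p(u)).$$

This holds for every $u$ with the same function $B$. Following the orbit yields $B(\xi_k)\le CE\sum_{i=0}^k(2\Lambda)^i$.

Finally, (5) gives $|B(\xi)-B(\xi')|\le16V|\xi-\xi'|$, and a marked $\xi_k$ is within $2^{-k}$ of $Z$. Hence

$$2\|r_t\|\le CE+16V2^{-k}+B(\xi_k),$$

which proves the claim. ∎

### A.4 Lemma 1

*Proof.* Part 1 follows from Claim 2 and $\|r_0\|\le V$.

Part 2 is trivial for $k=0$. For $k\ge1$ take $\eta=2^{-k}C_1^{-k-1}$, and take $\tau$ from Claim 1. Starting at time $\lceil\tau/\eta\rceil$, consider $\lceil\tau/\eta^2\rceil$ consecutive windows of length $\tau$.

The total decrease of $\|r_t\|^2$ is at most $V^2$, so in one window the decrease is at most $V^2\eta^2/\tau$. For that window $E\le3V\eta$, and Claim 3 gives $\|r_t\|\le11V2^{-k}$ at its start. The bound persists by part 1. All these windows end by time

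$$4\tau^2/\eta^2\le4\eta^{-2C_0-2}.$$

This is at most $2^{k/\delta}$ for all $k\ge1$ if the integer $1/\delta$ is large enough in terms of $C_0$ and $C_1$.

For part 3, let $g_t=\nabla f(z_t)$, and let $\hat g_t$ be the averaged gradient in (3). Then $\|\hat g_t-g_t\|\le\rho_t\|r_t\|$, and smoothness gives

$$f(z_{t+1})\le f(z_t)-\langle g_t,\hat g_t\rangle+\tfrac12\|\hat g_t\|^2=f(z_t)-\tfrac12\|g_t\|^2+\tfrac12\|\hat g_t-g_t\|^2 .$$

The warm-up stepsize $4/(3+\mu)$ is at most $2$, so $f(z_0)\le f(x_0)$. Telescoping gives

$$\sum_{t<T}\|g_t\|^2\le2+\sum_{t<T}\rho_t^2\|r_t\|^2 .$$

Combine this with $\|\nabla f(y_t)\|^2\le\frac54\|g_t\|^2+5\rho_t^2\|r_t\|^2$. ∎

## Appendix B. Worst-Case Objectives

We use Wells's extension theorem, in the form of [22, Theorem 3.4].

**Extension theorem.** *Let $(x,h_x,g_x)$ be given for $x$ in an arbitrary nonempty subset of $\mathbb R^d$. These are the values and gradients of a function $h$ with $1$-Lipschitz gradient if and only if, for all pairs $x,x'$,*

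$$\big|h_{x'}-h_x-\tfrac12\langle g_x+g_{x'},x'-x\rangle\big|\le\tfrac14\|x-x'\|^2-\tfrac14\|g_x-g_{x'}\|^2. \tag{7}$$

*One may take $h+\frac12\|\cdot\|^2$ to be the convex envelope of*

$$y\mapsto\inf_x\big\{h_x+\langle g_x,y-x\rangle+\tfrac12\|y-x\|^2\big\}+\tfrac12\|y\|^2 .$$

### B.1 Claim 4

Let $\gamma\in(0,1]$ and $T\le\infty$. Call $\varphi:[0,1]^4\to[0,\pi]$ a *$\gamma$-barrier up to time $T$* if it is $(\pi/\gamma)$-Lipschitz in the maximum norm, $\varphi(\xi_0)=0$, $\varphi=\pi$ on $Z$, and

$$\varphi(q(u_t))\le2Q\,\varphi(p(u_t))\qquad\text{for all rules and all }t<T.$$

**Claim 4.** *There is a computable function $\Theta$, independent of the machine, such that the following holds with $\gamma=2^{-k}/Q$. If steps $k,\dots,k+\Theta(T)$ are unmarked, there is a $\gamma$-barrier up to time $T$. If all steps from $k$ on are unmarked, there is one up to time $\infty$.*

*Proof.* Distances here are in the maximum norm. The boxes $p([0,1]^3)$ of different rules are at distance at least $1/Q$ from each other. On each box the map $\Phi:p(u)\mapsto q(u)$ is well defined and $2$-Lipschitz. Its values lie in $[0,1]^4$, so $\Phi$ is $Q$-Lipschitz on the union of the boxes. Also $\Phi(\xi_i)=\xi_{i+1}$.

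If $i<k$, or if step $i$ is unmarked, then $\operatorname{dist}(\xi_i,Z)\ge\gamma$. It therefore suffices to find a set $O$ of such points that contains $\xi_0$ and satisfies

$$\operatorname{dist}(q(u_t),O)\le2Q\operatorname{dist}(p(u_t),O)\qquad(t<T). \tag{8}$$

We then take $\varphi=\pi\min\{1,\operatorname{dist}(\cdot,O)/\gamma\}$.

If all steps from $k$ on are unmarked, let $O$ be the whole orbit. Then $\Phi(O)\subset O$, which gives (8).

For finite $T$, let $\eta=\frac12\min_{t<T}u_{t,3}$. This is a positive rational, because $\omega_3$ is not a root of unity. Put

$$l=\lceil\log_2(1/\eta)\rceil,\qquad\Theta(T)=l+\lceil1/\eta\rceil^4 .$$

By the pigeonhole principle, there are indices $k+l\le i<j\le k+\Theta(T)$ with $|\xi_i-\xi_j|\le\eta$. Let $O=\{\xi_0,\dots,\xi_{j-1}\}$, and choose a point of $O$ nearest to $p(u_t)$.

If this point is not $\xi_{j-1}$, then its image under $\Phi$ lies in $O$, and (8) follows. If it is $\xi_{j-1}$, comparing third coordinates gives

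$$\operatorname{dist}(p(u_t),O)\ge u_{t,3}-2^{-(j-1)}\ge\eta .$$

Therefore

$$\operatorname{dist}(q(u_t),O)\le|q(u_t)-\xi_j|+\eta\le(Q+1)\operatorname{dist}(p(u_t),O).\qquad∎$$

### B.2 Claim 5

**Claim 5.** *Suppose a $\gamma$-barrier up to time $T\le\infty$ exists. Then there is an instance on $\mathbb R^{10}$, satisfying Assumption 1, on which every gradient queried in an iteration $t<T$ has norm at least $c'\gamma\rho_t$, and every warm-up gradient has norm at least $c'$. The constant $c'>0$ depends only on $Q,\mu,\kappa$.*

*Proof.* Let $e_0,\dots,e_9$ be an orthonormal basis, and identify $\xi\in[0,1]^4$ with $\sum_{i=1}^4\xi^{(i)}e_i$. Put $Y=\operatorname{span}(e_8,e_9)$ and

$$\varepsilon=\frac{\gamma}{100\Lambda},\qquad\nu(\theta)=\cos\theta\,e_8+\sin\theta\,e_9,\qquad\theta(\xi,w)=\min\Big\{\varphi(\xi),\frac{w}{8\varepsilon}\Big\}\quad(0\le w\le1).$$

The function $\theta$ is $\frac1{8\varepsilon}$-Lipschitz in the Euclidean norm, with $\theta(\xi,0)=0$ and $\theta(\xi,1)=\varphi(\xi)$.

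**Step 1: data near the origin.** Consider four families of points $X$ and vectors $G$.

| Family | $X$ | $G$ | Range |
|---|---|---|---|
| I | $e_6+\xi+we_5+s\varepsilon e_7$ | $\varepsilon e_0+s\varepsilon\,\nu(\theta(\xi,w))$ | $\xi\in[0,1]^4,\ w\in[0,1],\ s\in\{0,1\}$ |
| II | $-e_1+y$ | $\varepsilon e_0+\Vert y\Vert e_5$ | $y\in Y,\ \Vert y\Vert\le2\Lambda\varepsilon$ |
| III | $-e_2+y$ | $\varepsilon e_0+\Vert y\Vert e_7$ | $y\in Y,\ \Vert y\Vert\le\varepsilon$ |
| IV | $\pm\varepsilon e_7$ | $\pm\frac\varepsilon6e_0$ | matching signs |

For every $\rho\in(0,1]$, prescribe the value $0$ and the gradient $\rho G$ at the point $\rho X$. We verify (7) for these data.

Within one family, every prescribed gradient is orthogonal to every point. So (7) reduces to $\|g_x-g_{x'}\|\le\|x-x'\|$. This is immediate for family IV. For families II and III,

$$\|g_x-g_{x'}\|^2=\varepsilon^2(\rho-\rho')^2+(\|\rho y\|-\|\rho'y'\|)^2\le(\rho-\rho')^2+\|\rho y-\rho'y'\|^2=\|x-x'\|^2 .$$

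For family I, write $A=e_6+\xi+we_5$ and $\ell=\|\rho A-\rho'A'\|$. The $e_6$ coordinate shows that $|\rho-\rho'|\le\ell$. Since $\|A\|,\|A'\|\le3$, it follows that $\max(\rho,\rho')\|A-A'\|\le4\ell$. Hence

$$\begin{aligned}\|g_x-g_{x'}\|^2&=\varepsilon^2(\rho-\rho')^2+\varepsilon^2(\rho s-\rho's')^2+\varepsilon^2\rho\rho'ss'\|\nu(\theta)-\nu(\theta')\|^2\\&\le\varepsilon^2\ell^2+\varepsilon^2(\rho s-\rho's')^2+\tfrac14\ell^2\\&\le\ell^2+\varepsilon^2(\rho s-\rho's')^2=\|x-x'\|^2 .\end{aligned}$$

For points of different families, the table gives $\langle x,x'\rangle\le\frac12\|x\|\|x'\|$, so $\|x-x'\|\ge\frac12(\|x\|+\|x'\|)$. It also gives $\|g_x\|\le\|x\|/6$ in every family. Thus $\|g_x\|+\|g_{x'}\|\le\|x-x'\|/3$, and (7) follows from $\frac16+\frac1{36}<\frac14$.

**Step 2: warm-up data and lower-boundedness.** Put $\bar v_0=0$, $\bar v_i=e_i$ for $1\le i\le6$, and $\bar v_7=\varepsilon e_7$. For a large $R$, add the following data.

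- At $x=(i+1)Re_0$, for $0\le i\le7$, prescribe the value $\|x\|^2/4$ and the gradient $x/2+\bar v_i/\kappa$.
- At every $x$ with $\|x\|\ge9R$, prescribe the value $\|x\|^2/4$ and the gradient $x/2$.

The function $\|x\|^2/4$ satisfies (7) with slack $\frac3{16}\|x-x'\|^2$. This settles pairs in which both points have norm at least $9R$.

The points of Step 1 have norm at most $3$. So all prescribed values and gradients differ from those of $\|x\|^2/4$ by at most a constant depending on $\kappa$. These differences change the slack by at most $C_\kappa(1+\|x-x'\|)$. Every pair not yet checked has $\|x-x'\|\ge R-3$. Hence (7) holds for all pairs once $R$ is large enough in terms of $\kappa$.

Extend the data to $h$, define $f$ by (1), and take $x_0=Re_0$. The function $h$ has $1$-Lipschitz gradient and equals $\|x\|^2/4$ for $\|x\|\ge9R$. Therefore $f$ is bounded below, and $f(x_0)-f^*\le CR^2$ for an absolute constant $C$.

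**Step 3: the run.** We have $\nabla f(x_0)=\frac{3+\mu}4x_0$. So $b=x_0$, $o=z_0=0$ and $v_i=\bar v_i$. We show by induction that $r_t=\varepsilon e_7$ and $z_t=0$.

Suppose this holds at some $t<T$. Family I gives $K_t(\xi,we_5)=\varepsilon\nu(\theta(\xi,w))$. In the start test both vectors equal $\varepsilon\nu(0)$. In a target test both equal $\varepsilon\nu(\pi)=-\varepsilon\nu(0)$.

In a rule test, write $p=p(u_t)$ and $q=q(u_t)$. Family II produces the vector $we_5$, where

$$w=\Lambda\varepsilon\|\nu(\varphi(p))-\nu(0)\|=2\Lambda\varepsilon\sin\tfrac{\varphi(p)}2\in\big[\tfrac12\Lambda\varepsilon\varphi(p),\,1\big].$$

Then $w/(8\varepsilon)\ge2Q\varphi(p)\ge\varphi(q)$, so both vectors of this test equal $\varepsilon\nu(\varphi(q))$.

Thus every $\frac12(P_j+P_j')$ lies in $Y$ and has norm $\varepsilon$. By family III, every summand in (2) equals $\varepsilon e_7$, so $r_{t+1}=r_t$. By family IV and (1), the two gradients in (3) cancel, so $z_{t+1}=0$.

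Every point queried in iteration $t$ is orthogonal to $e_0$. By the table, the $e_0$ coordinate of $\nabla f$ there has absolute value at least $(1-\mu)\rho_t\varepsilon/12$. At the warm-up points this coordinate is at least $R/2$.

Finally, replace $f$ by $f(S\,\cdot)/S^2$ and $x_0$ by $x_0/S$, where $S^2=CR^2$. This enforces Assumption 1 and divides all iterates and gradients by $S$. ∎

### B.3 Lemma 2

*Proof.* Apply Claim 5 to the barrier of Claim 4, with $\gamma=2^{-k}/Q$, and use that $\rho_t$ is nonincreasing. A barrier up to time $\infty$ gives one instance for all $T$. ∎

## Appendix C. Main Theorems

Minsky's construction [18] effectively compiles any Turing program into a two-counter machine, with a computable encoding of the input. Each Turing step becomes a nonempty finite block of steps, using states attached to the current Turing state. We may therefore describe marked and unmarked states at the level of Turing programs.

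In each proof below, one fixed program receives a machine $M$ as input. We set $\lambda_M=2^{-n_M}$, where $n_M$ is the encoded input. We write $E_M$ for the set enumerated by $M$. Finiteness of $E_M$ is $\Sigma_2$-complete, and infiniteness is $\Pi_2$-complete [5].

From $(1-1/s)^a\le1-a/s\le e^{-a/s}$ for $s\ge2$, and $\rho_1=1-a$, we obtain

$$\tfrac12t^{-a}\le\rho_t\le t^{-a}\qquad(t\ge1). \tag{9}$$

### C.1 Theorem 1 and Corollary 1

*Proof of Theorem 1.* The program simulates $M$ in marked states, using at least one step per simulated step. If $M$ halts, the program enters an unmarked infinite loop.

Take $\delta$ from Lemma 1, which does not depend on $a$ or $\kappa$. Set $a=(1-\delta)/2$, and choose a rational $\kappa>0$ with

$$7(660\kappa)^2(2+1/\delta)\le\tfrac12 .$$

Let $t\ge1$, and suppose that step $\lfloor\delta\log_2t\rfloor$ is marked. Lemma 1 gives $\|r_t\|\le660\kappa\,t^{-\delta}$, so by (9),

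$$\rho_t^2\|r_t\|^2\le(660\kappa)^2\,t^{-1-\delta}. \tag{10}$$

If $M$ does not halt, (10) holds for all $t\ge1$. If $M$ halts after $N$ steps, it holds for $1\le t<2^N$.

The term $t=0$ is at most $(30\kappa)^2$, and $\sum_{t\ge1}t^{-1-\delta}\le1+1/\delta$. In the stated ranges of $T$, part 3 of Lemma 1 therefore gives $\sum_{t<T}\|\nabla f(y_t)\|^2\le3$. Hence $W(T)\le3/T$.

If $M$ halts, all steps from some $k$ on are unmarked. Lemma 2 and (9) then give $W(T)\ge\frac14c_04^{-k}T^{-1+\delta}$ on a single instance. ∎

*Proof of Corollary 1.* Suppose $T_*$ existed. By Appendix D we could decide whether $W(T)\le3/T$ for all $T\le T_*(\lambda_M)$. By Theorem 1 and the defining property of $T_*$, the answer is yes exactly when $M$ does not halt. This would decide the halting problem.

If part 2 failed, a search through all proofs would find a proof of $W(T)=O(1/T)$ exactly when $M$ does not halt. The non-halting machines would then be recursively enumerable, which is false. ∎

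### C.2 Theorem 2

*Proof.* The property reads $\exists C\in\mathbb N\ \forall T:\ W(T)\le C/T$. It is $\Sigma_2$ by Appendix D.

For hardness, the program runs the enumeration of $E_M$ forever in marked states. When the $i$-th new element appears, it switches to unmarked states and does the following.

1. It computes the step $k_i$ at which its own two-counter compilation began this $i$-th unmarked stretch. By the recursion theorem it has access to its own text, so it can find $k_i$ by replaying the compiled machine up to that step.
2. It waits more than $\Theta(T_i)$ further steps, where $T_i=2^{k_i^2}$.
3. It resumes the enumeration in marked states.

Take $\delta$ from Lemma 1 for this machine, and set $a=(1-\delta)/2$ and $\kappa=1$.

If $E_M$ is finite, all sufficiently late steps are marked. Then (10) holds for all $t$ beyond a threshold independent of $f$, and Lemma 1 gives $W(T)=O(1/T)$.

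If $E_M$ is infinite, then $k_i\to\infty$. Lemma 2 and (9) give

$$T_i\,W(T_i)\ge\tfrac14c_0\,2^{\delta k_i^2-2k_i}\to\infty .$$

So $W(T)=O(1/T)$ if and only if $E_M$ is finite. ∎

### C.3 Theorem 3

*Proof.* Since $W$ is nonincreasing, the property reads $\forall j\ \exists T:\ W(T)\le1/j$. It is $\Pi_2$ by Appendix D.

For hardness take $a=0$ and $\kappa=1$. Then $\rho_t=1$ and all coefficients are constant. The program runs the enumeration of $E_M$ forever in unmarked states, and passes through a marked state once for each new element.

If $E_M$ is infinite, there are arbitrarily late marked steps. By part 2 of Lemma 1, $r_t\to0$ uniformly over all instances. Part 3 then gives $W(T)\to0$.

If $E_M$ is finite, all steps from some $k$ on are unmarked. Lemma 2 gives one instance on which every queried gradient has squared norm at least $c_04^{-k}$. ∎

## Appendix D. Full SDP Formulation for PEP

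We recall why $W(T)\le\theta$ is decidable. The argument follows [3, 8].

Let $x^0=x_0$, and let $x^1,\dots,x^m$ be the points queried up to horizon $T$. Denote their values and gradients by $f_i$ and $g_i$. Each $x^i$ is a computable rational combination of $x_0$ and earlier gradients.

By (1) and the extension theorem, these data are consistent with the smoothness condition exactly when (7) holds for the corresponding data of $h$. These inequalities are linear in the $f_i$ and in the Gram matrix of $x_0,g_0,\dots,g_m$. It remains to encode the bound on the gap.

If $\mu>0$, we add the minimizer as one more free point with zero gradient, and require its value to be at least $f_0-1$.

If $\mu\le0$, we require

$$f_i-\tfrac12\|g_i\|^2\ge f_0-1\qquad\text{for all }i .$$

This is necessary, as one sees by taking a gradient step from $x^i$. For sufficiency, put

$$U_i(y)=f_i+\langle g_i,y-x^i\rangle+\tfrac12\|y-x^i\|^2 ,$$

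so that $U_i\ge f_0-1$. For the explicit extension in Appendix B, the function $f-\frac\mu2\|\cdot\|^2$ is the convex envelope of $\min_iU_i-\frac\mu2\|\cdot\|^2$. The latter has the convex minorant $f_0-1-\frac\mu2\|\cdot\|^2$. Hence $f\ge f_0-1$.

Since the dimension is unrestricted, the Gram matrix may be any positive semidefinite matrix. So $W(T)$ is the supremum of $\min_{i\ge1}\|g_i\|^2$ under these constraints, which is an SDP with computable rational data. The statement $W(T)\le\theta$ is a first-order sentence over the real numbers, and it is decidable by the Tarski–Seidenberg theorem.
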